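\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,url}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\env}[1]{\Vert #1\Vert_{\circ}}

\begin{document}

\title{Probe-and-Plan: Near-Optimal Hyperparameter Control under Unknown
Linear Gaussian Dynamics on Any Compact Metric Space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study online hyperparameter selection when the objective evolves as an
unknown Linear Gaussian Dynamical System and one noisy value is observed per
round. The regret bound proved for HyperController in this model grows like
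$n^{3/2}$ over $n$ rounds. For $h$ continuous hyperparameters, we give an
algorithm with regret $(1+o(1))R_n^*+\tilde{\mathcal O}(n^{(h+1)/(h+2)})$, where
$R_n^*$ is the least regret attainable by a policy that knows the system. We
prove that this exponent is optimal. It equals the exponent for one static
Lipschitz function of $h$ variables, although the unknown kernels have $2h$
variables. More generally, we determine the optimal remainder, up to logarithms,
on every compact metric space of configurations. It is governed by the largest
product of covering numbers $N(r)N(r')$ with $rr'\ge\epsilon$. We also determine
$R_n^*$ up to a constant factor for every system, and obtain a remainder of order
$n^{2/3}$ with polynomial dependence on $h$ for additive objectives.
\end{abstract}

\section{Introduction}

Hyperparameters that suit one stage of training can be poor at the next. Tuning
them online is therefore a bandit problem with a drifting objective. Bogunovic
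et al.\ \cite{bogunovic} modeled such an objective as a Gaussian process that is
damped by a known scalar and perturbed in each round. This model underlies the
PB2 method \cite{pb2}, and sharper bounds for it appear in \cite{mandl}. Gornet,
Kantaros, and Sinopoli \cite{gks} replaced the scalar by an unknown linear
operator and made the noise covariance unknown too. The objective is then the
state of an unknown Linear Gaussian Dynamical System (LGDS).

Their method, HyperController, builds on \cite{gs}. It uses $d$ values for each
of $h$ hyperparameters and fits a predictor for every sequence of $s$ recent
choices. Theorem 1 of \cite{gks} bounds its regret by a sum whose largest term is
$\mathcal O(hd^sn\sqrt{sn\log n})$, with further terms of at least linear order
for discretization and coordinatewise search. Even a constant choice has regret
$\mathcal O(n)$. The bound thus leaves open how much regret learning can remove,
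and how quickly.

Related results address other parts of this question. For a known
finite-dimensional LGDS, \cite{gms} proves linear lower bounds and shows that
estimation and action selection cannot be separated. Trella et al.\
\cite{trella} learn a scalar latent autoregression, with sublinear regret when
its noise vanishes with the horizon. Hwang et al.\ \cite{hwang} obtain
$\tilde{\mathcal O}(\sqrt n)$ regret against open-loop action sequences in a
finite-dimensional system driven by the actions. In our setting every open-loop
sequence has expected reward zero. We therefore compare with the best feedback
policy, as Ortner et al.\ \cite{ortner} did for finitely many finite Markov
chains. We know of no earlier guarantee against this benchmark for an unknown
operator on a continuum.

This paper makes the following contributions.
\begin{itemize}
\item We propose Probe-and-Plan, which needs no parameter of the system. It
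collects a $1-\gamma$ fraction of the optimal reward, for any $\gamma>0$, up to a
remainder set by a hyperbolic covering number of the configuration space
(Theorem \ref{thm:upper}).
\item We determine the unavoidable regret $R_n^*$ of every system up to a
constant factor (Theorem \ref{thm:linear}). On $[0,1]^h$ this gives regret
$(1+o(1))R_n^*+\tilde{\mathcal O}(n^{(h+1)/(h+2)})$. A different tuning gives
$R_n^*+\tilde{\mathcal O}(n^{(h+2)/(h+3)})$.
\item We show that the remainder is optimal, up to logarithms, on every compact
metric space. On $[0,1]^h$ it is optimal within the class of \cite{gks} itself
(Theorem \ref{thm:lower}).
\item For additive objectives we remove $h$ from the exponent
(Theorem \ref{thm:additive}).
\end{itemize}

Several tools are borrowed. The interpolation formula is Smolyak's
\cite{smolyak}. The product smoothness of covariance kernels has been exploited
in numerical analysis \cite{schwab} and in functional data analysis \cite{cai}.
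Coupling Gaussian processes through Cholesky factors is standard in adapted
optimal transport \cite{gunasingam}. Our lower bound hides bumps as in Lipschitz
bandits \cite{ksu}, here in a pair of configurations at two different scales.

Section \ref{sec:problem} states the model. Section \ref{sec:representation}
describes what is learned, and Section \ref{sec:algorithm} gives the algorithm
and the theorems. Section \ref{sec:conclusion} lists what remains open. The
proofs are in the Appendix.

\smallskip
\noindent\textbf{Notation:} $\Lip(g)$ is the Lipschitz constant of $g$, and
$x_+=\max\{x,0\}$. For a matrix, $|A|_1=\sum_{t,u}|A_{tu}|$. The positive
constants $c,C$ may change from line to line and depend only on the numbers
$L,\rho$ introduced below. The symbol $\tilde{\mathcal O}$ hides such constants
and a fixed power of a logarithm.

\section{Problem Formulation}\label{sec:problem}

The configurations form a compact metric space $(\Y,\varrho)$ of diameter $1$.
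The main example is the cube $[0,1]^h$ with the maximum norm. In round $t$ the
learner selects $\zeta_t\in\Y$ and observes $X_t$, where
\begin{equation}\label{eq:lgds}
f_{t+1}=\Omega f_t+\omega_t,\qquad X_t=f_t(\zeta_t)+\eta_t .
\end{equation}
Here $\Omega$ is a linear operator on the continuous functions on $\Y$. The
$\omega_t$ are continuous centered Gaussian fields with covariance $W$, and
$\eta_t\sim\mathcal N(0,\sigma^2)$. All noises are independent. We take the
stationary solution $f_t=\sum_{k\ge0}\Omega^k\omega_{t-1-k}$; Remark
\ref{rem:start} treats other initial states. The following assumptions hold for
some $L\ge1$ and $\rho\in(0,1)$. None of $\Omega,W,\sigma,L,\rho$ is known to the
learner.

\begin{assumption}\label{as:stable}
$\Vert\Omega^kg\Vert_\infty\le L\rho^k\Vert g\Vert_\infty$ for all $g$ and all
$k\ge0$.
\end{assumption}
\begin{assumption}\label{as:lip}
$\Lip(\Omega g)\le L\Vert g\Vert_\infty$ for all $g$. Moreover $|W|\le L$,
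$\Lip(W(\cdot,y))\le L$ for all $y$, and $1/L\le\sigma\le L$.
\end{assumption}

These assumptions cover both the finite and the continuum model of \cite{gks}
(Appendix \ref{app:models}). Controllability is not required.

A policy chooses $\zeta_t$ from the information $\F_{t-1}$ generated by
$X_1,\dots,X_{t-1}$ and an independent random seed. As in \cite{gks}, its regret
is
\[
R_n\triangleq\sum_{t=1}^n\Big(\max_{\zeta\in\Y}f_t(\zeta)-f_t(\zeta_t)\Big).
\]
Optimizing over all policies, including those designed for the true system, we
define
\[
w\triangleq\E\max_{\zeta}f_t(\zeta),\qquad
V_n^*\triangleq\sup\E\sum_{t=1}^nX_t,\qquad
R_n^*\triangleq\inf\E R_n=nw-V_n^* .
\]
A constant choice has expected regret $nw$. Thus $V_n^*\ge0$ is the part of that
regret which can be avoided, and $R_n^*$ is the part which cannot.

\section{A Sparse Representation of the Lagged Covariances}
\label{sec:representation}

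Let $\Psi_\tau(x,y)\triangleq\E f_{t+\tau}(x)f_t(y)$ and
$v(x)\triangleq\Psi_0(x,x)+\sigma^2$. For a fixed sequence
$\zeta=(\zeta_1,\dots,\zeta_k)$, the observations have covariance matrix
$\Sigma(\zeta)$ with
\begin{equation}\label{eq:Sigma}
\Sigma_{tt}=v(\zeta_t),\qquad
\Sigma_{tu}=\Sigma_{ut}=\Psi_{t-u}(\zeta_t,\zeta_u)\quad(t>u).
\end{equation}
These matrices determine the law of the observations under every policy, so we
do not need to identify $\Omega$ or $W$. The lagged covariances are more regular
than a general Lipschitz kernel.

\begin{lemma}\label{lem:cov}
Let $B=L^5/(1-\rho)$. For $\tau\ge0$, we have $|\Psi_\tau|\le B\rho^\tau$, and
$\Psi_\tau$ is $B$-Lipschitz in each argument. If $F=\Psi_\tau$ with $\tau\ge1$,
or if $F=\Psi_0-W$, then
\begin{equation}\label{eq:mixed}
|F(x,y)-F(x',y)-F(x,y')+F(x',y')|\le B\varrho(x,x')\varrho(y,y').
\end{equation}
\end{lemma}

By \eqref{eq:mixed}, fine detail in one argument has to be measured only at a
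coarse set of values of the other. Let $N(r)$ be the least number of closed balls
of radius $r$ that cover $\Y$. For $\epsilon\in(0,1]$, define the
\emph{hyperbolic covering number} and the associated rate
\begin{equation}\label{eq:H}
\HH(\epsilon)\triangleq\max_{r,r'\in(0,1],\ rr'\ge\epsilon}N(r)N(r'),\qquad
\epsilon_n\triangleq\sup\{\epsilon\in(0,1]:\HH(\epsilon)\ge n\epsilon^2\}.
\end{equation}
The function $\HH$ is nonincreasing, and $\epsilon_n\ge n^{-1/2}$.

Fix $\epsilon=2^{-J}$ with an integer $J\ge0$. For $0\le j\le J$, let $\D_j$ be
the centers of a smallest cover of radius $2^{-j}$. Let $p_Jx$ be the point of
$\D_J$ nearest to $x$, and let $p_jx$ be the point of $\D_j$ nearest to $p_Jx$.
Ties are broken in a fixed order. Define
\begin{equation}\label{eq:smolyak}
\mathcal SF(x,y)\triangleq F(p_0x,p_Jy)
+\sum_{j=1}^J\big[F(p_jx,p_{J-j}y)-F(p_{j-1}x,p_{J-j}y)\big].
\end{equation}
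This formula evaluates $F$ only on
$\mathcal P\triangleq\bigcup_{j+k\in\{J-1,J\}}\D_j\times\D_k$, and
$|\mathcal P|\le(2J+1)\HH(\epsilon)$.

\begin{lemma}\label{lem:smolyak}
If $F$ is $B$-Lipschitz in each argument and satisfies \eqref{eq:mixed}, then
$\Vert F-\mathcal SF\Vert_\infty\le(6J+2)B\epsilon$.
\end{lemma}

For a confidence level $\delta$, put
$\ell\triangleq\lceil\log_2(n/\delta)\rceil$ and $s\triangleq\ell^2-1$. A
\emph{probe} of $(x,y)$ plays $y$ once, say in round $t$, and then plays $x$ for
$s$ rounds. Let $\hat c_\tau(x,y)$, $0\le\tau\le s$, be the average of
$X_tX_{t+\tau}$ over the probes of $(x,y)$. Our estimates are
\begin{equation}\label{eq:est}
\hat v(y)=\hat c_0(p_0y,p_Jy),\qquad
\hat\Psi_\tau=\mathcal S\hat c_\tau\quad(1\le\tau\le s),\qquad
\hat\Psi_\tau=0\quad(\tau>s).
\end{equation}
Substituting them in \eqref{eq:Sigma} gives banded matrices $\hat\Sigma(\zeta)$.
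These depend on each $\zeta_t$ only through $p_J\zeta_t$.

\section{Algorithm and Regret Guarantees}\label{sec:algorithm}

Let $\hat G(\zeta)$ be the lower triangular Cholesky factor of
$\hat\Sigma(\zeta)$. In the estimated model the observations are
$\hat G(\zeta)z$ with $z$ standard normal. Its optimal policy for $k$ rounds
solves
\begin{equation}\label{eq:dp}
\begin{aligned}
U_k(\zeta_{1:k},z_{1:k})&=\mathbf 1^\top\hat G(\zeta_{1:k})z_{1:k},\\
Q_t(\zeta_{1:t},z_{1:t-1})&=\E_{z_t\sim\mathcal N(0,1)}\,U_t(\zeta_{1:t},z_{1:t}),\\
U_{t-1}(\zeta_{1:t-1},z_{1:t-1})&=\max_{\zeta_t\in\D_J}Q_t(\zeta_{1:t},z_{1:t-1}).
\end{aligned}
\end{equation}
The \emph{planned policy} selects a maximizer of $Q_t$ at the residuals
$z_{1:t-1}=\hat G(\zeta_{1:t-1})^{-1}X_{1:t-1}$.

\begin{algorithm}[ht]
\caption{Probe-and-Plan}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\Y$, $n$, $\delta$, $\epsilon=2^{-J}$
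\STATE \texttt{/* Probing */}
\STATE In a fixed order, probe each pair in $\mathcal P$ exactly
$\ell/\epsilon^2$ times. This takes $m=|\mathcal P|\ell^3/\epsilon^2$ rounds.
Stop if round $n$ is reached.
\STATE \texttt{/* Estimation */}
\STATE Form $\hat\Sigma$ from \eqref{eq:est}. If some $\hat\Sigma(\zeta)$ with
$\zeta\in\D_J^n$ is not positive definite, play a fixed configuration to the end.
\STATE \texttt{/* Planning */}
\STATE Otherwise run the planned policy for $k=n-m$ rounds, starting from an
empty history.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let Assumptions \ref{as:stable} and \ref{as:lip} hold. Let $n\ge4$,
$\delta\in(0,1/2]$, and $\epsilon=2^{-J}\in[n^{-1/2},1]$. With probability at
least $1-\delta$, Algorithm \ref{alg} satisfies
\begin{equation}\label{eq:main}
R_n\le R_n^*+\frac{2\ell^4\HH(\epsilon)}{n\epsilon^2}V_n^*
+C\ell^{7/2}n\epsilon .
\end{equation}
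For every $\gamma\in(0,1]$, a choice of $\epsilon$ depending only on
$\Y,n,\delta,\gamma$ gives, with the same probability,
\begin{equation}\label{eq:gamma}
R_n\le R_n^*+\gamma V_n^*+C\gamma^{-1/2}\ell^{11/2}n\epsilon_n .
\end{equation}
If $\delta=1/n$, both bounds also hold for $\E R_n$.
\end{theorem}

The next theorem identifies the order of $R_n^*$. It also shows that
$\gamma V_n^*$ changes the leading term only by a factor $1+C\gamma$.

\begin{theorem}\label{thm:linear}
Under Assumptions \ref{as:stable} and \ref{as:lip}, we have
$c\,nw\le R_n^*\le nw$ and $V_n^*\le C\min\{R_n^*,n\}$.
\end{theorem}

\begin{corollary}\label{cor:cube}
On $[0,1]^h$, each of the following holds with probability at least $1-\delta$
for a suitable choice of $\epsilon$:
\begin{align}
R_n&\le(1+C/\ell)R_n^*+C\ell^6n^{(h+1)/(h+2)},\label{eq:cube1}\\
R_n&\le R_n^*+C\ell^4n^{(h+2)/(h+3)}.\label{eq:cube2}
\end{align}
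\end{corollary}

In particular, the regret per round is asymptotically the least possible for the
true system. Neither discretization nor local search contributes a linear term.
The sparse set $\mathcal P$ matters here: probing all $\epsilon^{-2h}$ pairs of a
uniform grid would raise the exponent in \eqref{eq:cube1} to $(2h+1)/(2h+2)$.

The remainders in \eqref{eq:gamma} and \eqref{eq:cube1} are optimal up to
logarithms.

\begin{theorem}\label{thm:lower}
Fix $L\ge1$, $\rho\in(0,1)$, $n\ge2$, and any policy.
\begin{enumerate}
\item On every space $\Y$, some system satisfying Assumptions \ref{as:stable} and
\ref{as:lip} has
\[
\E R_n\ge R_n^*+\tfrac12V_n^*+c\,n\epsilon_n .
\]
\item On $[0,1]^h$, some system satisfying these assumptions has
\[
\E R_n\ge\big(1+\tfrac1{66}\big)R_n^*+c\,n^{(h+1)/(h+2)} .
\]
In this system, $\Omega$ is an integral operator with a Lipschitz kernel and
$L^2$ norm at most $\rho$, and $W$ is strictly positive definite.
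\end{enumerate}
\end{theorem}

Table \ref{tab} gives examples. Its third row shows that $\HH$ cannot in general
be replaced by the ordinary covering number, which is $K\epsilon^{-h}$ there.

\begin{table}[ht]
\centering
\caption{Optimal remainders, capped at $n$, up to factors depending on $h$ and
$\alpha$.}\label{tab}
\begin{tabular}{lll}
\hline
Space & $\HH(\epsilon)$ & $n\epsilon_n$\\
\hline
$[0,1]^h$ & $\epsilon^{-h}$ & $n^{(h+1)/(h+2)}$\\
$[0,1]^h$ with metric $\Vert x-y\Vert_\infty^\alpha$, $0<\alpha\le1$
 & $\epsilon^{-h/\alpha}$ & $n^{(h+\alpha)/(h+2\alpha)}$\\
$K$ unrelated categories $\times\,[0,1]^h$
 & $K^2\epsilon^{-h}$ & $K^{2/(h+2)}n^{(h+1)/(h+2)}$\\
Uniform grid in $[0,1]^h$, $d$ points per axis
 & $\min\{\epsilon^{-h},d^{2h}\}$ & $\min\{n^{(h+1)/(h+2)},d^h\sqrt n\}$\\
\hline
\end{tabular}
\end{table}

\subsection{Additive Objectives}

By Theorem \ref{thm:lower}, removing $h$ from the exponent requires more
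structure. Call a function on $[0,1]^h$ \emph{additive} if it is a sum of
functions of single coordinates. For such functions, coordinatewise maximization
as in \cite{gks} is exact. The next theorem still lets the coordinates drive one
another through $\Omega$.

\begin{theorem}\label{thm:additive}
In Theorem \ref{thm:upper}, let $\Y=[0,1]^h$. Suppose that $\Omega g$ is additive
for every $g$ and that $W(x,y)=\sum_iW_i(x[i],y[i])$. With the probes and
estimates of Appendix \ref{app:additive}, Algorithm \ref{alg} satisfies, with
probability at least $1-\delta$,
\[
R_n\le R_n^*+\frac{4h^2\ell^4}{n\epsilon^3}V_n^*+Ch^2\ell^{7/2}n\epsilon .
\]
\end{theorem}

Taking $\epsilon\asymp(h^2\ell^5/n)^{1/3}$, once this is at most $1$, gives
$(1+C/\ell)R_n^*+\tilde{\mathcal O}(h^{8/3}n^{2/3})$. Taking
$\epsilon\asymp n^{-1/4}$ gives $R_n^*+\tilde{\mathcal O}(h^2n^{3/4})$. The
exponent $2/3$ is optimal, because the systems of Theorem \ref{thm:lower} with
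$h=1$ can be placed on the first coordinate.

\subsection{Computational Efficiency}

The learned representation has $\tilde{\mathcal O}(\HH(\epsilon))$ entries. Its
size is linear in the memory length $s$, whereas HyperController stores a number
of predictors exponential in $s$. An entry of $\hat\Sigma$ takes at most $2J+1$
table look-ups, and extending the banded factor $\hat G$ by one round takes
$\mathcal O(s^2)$ operations. Planning is the expensive step. We do not claim
that \eqref{eq:dp} can be solved in polynomial time, so our improvement concerns
regret and not running time.

\section{Conclusion}\label{sec:conclusion}

We determined, up to logarithms and on every compact metric space, the additive
cost of collecting a $1-o(1)$ fraction of the optimal reward under an unknown
LGDS. On the cube it equals the cost of optimizing one static Lipschitz function.
Two questions remain open. If the factor in front of $R_n^*$ must be exactly one,
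we only place the optimal exponent on the cube between $(h+1)/(h+2)$ and
$(h+2)/(h+3)$. It would also be useful to identify systems for which
\eqref{eq:dp} admits a fast approximation.

\appendix

\subsection{Relation to the Earlier Models}\label{app:models}

The finite model of \cite{gks} has $\Y=\{1,\dots,d\}^h$ and a Schur matrix
$\Omega=\Gamma$. Give $\Y$ the discrete metric and take $\rho<1$ above the
spectral radius of $\Gamma$. Both assumptions then hold for some $L$.

In the continuum model on $[0,1]^h$, the kernel $W$ is Lipschitz and
$\Omega g(x)=\int\Omega(x,u)g(u)\,du$. The kernel of $\Omega$ is
$L_\Omega$-Lipschitz in each argument, and the operator has $L^2$ norm at most
$\rho<1$. Then $\Lip(\Omega g)\le L_\Omega\Vert g\Vert_\infty$. Also
$|\iint\Omega|\le1$, so $|\Omega(x,u)|\le1+2L_\Omega$. For $k\ge1$ it follows that
\[
\Vert\Omega^kg\Vert_\infty\le(1+2L_\Omega)\Vert\Omega^{k-1}g\Vert_{L^2}
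\le(1+2L_\Omega)\rho^{k-1}\Vert g\Vert_\infty .
\]
Again both assumptions hold for some $L$.

\subsection{Proofs for Lemmas \ref{lem:cov} and \ref{lem:smolyak}}

\begin{proof}[Proof of Lemma \ref{lem:cov}]
Put $g_{k,y}(u)=\E[\omega_0(u)(\Omega^k\omega_0)(y)]=(\Omega^kW(u,\cdot))(y)$.
Independence of the noises gives
\begin{equation}\label{eq:series}
\Psi_\tau(x,y)=\sum_{k\ge0}(\Omega^{k+\tau}g_{k,y})(x).
\end{equation}
For $j\ge1$, the assumptions give
$\Lip(\Omega^jg)\le L^2\rho^{j-1}\Vert g\Vert_\infty$. Hence
\[
\Vert g_{k,y}\Vert_\infty\le L^2,\qquad
\Vert g_{k,y}-g_{k,y'}\Vert_\infty\le L^3\varrho(y,y'),
\]
where for $k=0$ the second bound uses the Lipschitz property of $W$. Summing
\eqref{eq:series} with Assumption \ref{as:stable} proves the bound on
$|\Psi_\tau|$ and the Lipschitz bound in $y$.

For $\tau\ge1$, apply the bound on $\Lip(\Omega^{k+\tau}g)$ to $g=g_{k,y}$ and to
$g=g_{k,y}-g_{k,y'}$. Summing over $k$ gives the Lipschitz bound in $x$ and
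\eqref{eq:mixed}. For $\tau=0$, the Lipschitz bound in $x$ follows from symmetry.
Finally, $\Psi_0-W$ is the sum over $k\ge1$ in \eqref{eq:series}, so the same
argument proves \eqref{eq:mixed} for it.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:smolyak}]
Telescoping in the first argument shows that $F(x,y)-\mathcal SF(x,y)$ equals
\begin{multline*}
[F(x,y)-F(p_Jx,y)]+[F(p_0x,y)-F(p_0x,p_Jy)]\\
+\sum_{j=1}^J\big[F(p_jx,y)-F(p_{j-1}x,y)-F(p_jx,p_{J-j}y)+F(p_{j-1}x,p_{J-j}y)\big].
\end{multline*}
Each of the first two brackets has absolute value at most $B\epsilon$. We have
$\varrho(p_jx,p_{j-1}x)\le3\cdot2^{-j}$ and
$\varrho(y,p_{J-j}y)\le2\cdot2^{j-J}$. By \eqref{eq:mixed}, each remaining
bracket has absolute value at most $6B\epsilon$.
\end{proof}

\subsection{Innovations and Planning under Feedback}

By Lemma \ref{lem:cov}, every sequence $\zeta$ satisfies
\begin{equation}\label{eq:spectrum}
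L^{-2}I\preceq\sigma^2I\preceq\Sigma(\zeta)\preceq\Lambda I,\qquad
\Lambda\triangleq L^2+2B/(1-\rho).
\end{equation}
Let $G(\zeta)$ be the Cholesky factor of $\Sigma(\zeta)$. Its row $t$ depends
only on $\zeta_{1:t}$. Write $\varphi_A$ for the density of $\mathcal N(0,A)$,
and $f(\zeta)$ for the vector $(f_t(\zeta_t))_t$.

\begin{lemma}\label{lem:innov}
Under any policy, let $e=G(\zeta)^{-1}X$. Then $e_t$ is $\F_t$-measurable,
standard normal, and independent of $\F_{t-1}$.
\end{lemma}
\begin{proof}
Condition on the seed, so that the actions are a function $\zeta(x)$ of the
observed values $x$. Given the path $f$, the density of $X$ at $x$ is
$\varphi_{\sigma^2I}(x-f(\zeta(x)))$. Averaging over $f$ at fixed $x$ gives
\[
\varphi_{\Sigma(\zeta(x))}(x)=\prod_tG_{tt}^{-1}\varphi_1(e_t).
\]
Both $G_{tt}$ and $x_t-G_{tt}e_t=\sum_{u<t}G_{tu}e_u$ depend only on
$x_{1:t-1}$. Hence the factors are the successive conditional densities.
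\end{proof}

Consider families $A$ that assign a $k\times k$ matrix to each sequence of length
$k\le n$. Define
\[
\env{A}\triangleq\sum_{\tau\in\mathbb Z}\ \sup_{\zeta,\ t-u=\tau}|A(\zeta)_{tu}| .
\]
This norm is submultiplicative and invariant under transposition. It bounds the
operator norm and all absolute row and column sums. A family is \emph{nested} if
its matrices are symmetric and the matrix of each prefix is the corresponding
leading block. Both $\Sigma$ and $\hat\Sigma$ are nested.

\begin{lemma}\label{lem:regular}
There are $c_0,C_0>0$, depending only on $L,\rho$, with the following property.
Every nested family $\Sigma'$ with $\env{\Sigma'-\Sigma}\le c_0$ is positive
definite, and its Cholesky factors satisfy
\begin{equation}\label{eq:regular}
\env{G'}\le C_0,\qquad\env{G'^{-1}}\le C_0 .
\end{equation}
\end{lemma}
\begin{proof}
We use the conjugation argument of Combes and Thomas \cite{combes}. Let
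$E=\operatorname{diag}(\exp(at))_t$. For a small $a=a(L,\rho)>0$,
\[
\Vert E\Sigma E^{-1}-\Sigma\Vert_{\rm op}
\le2B\sum_{\tau\ge1}\rho^\tau(\exp(a\tau)-1)\le\frac1{2L^2}.
\]
With \eqref{eq:spectrum} this gives
$\Vert E\Sigma^{-1}E^{-1}\Vert_{\rm op}\le2L^2$. By symmetry,
$|(\Sigma^{-1})_{tu}|\le2L^2\exp(-a|t-u|)$. Thus $\env{\Sigma^{-1}}\le C_1$ for
some $C_1=C_1(L,\rho)\ge L^2$.

Take $c_0=1/(2C_1)$. Then $\Sigma'$ is positive definite and
$\env{\Sigma'}\le\Lambda+c_0$. A Neumann series gives
$\env{\Sigma'^{-1}}\le2C_1$. Row $t$ of $G'^{-1}$ is $G'_{tt}$ times the last row
of $\Sigma'(\zeta_{1:t})^{-1}$, and $(G'_{tt})^2\le\Sigma'_{tt}$. This bounds
$\env{G'^{-1}}$. The identity $G'=\Sigma'G'^{-\top}$ then bounds $\env{G'}$.
\end{proof}

Call a nested positive definite family \emph{regular} if it satisfies
\eqref{eq:regular}. The family $\Sigma$ is regular. Since $X=Ge$, every policy
satisfies
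\begin{equation}\label{eq:crude}
|X_t|\le C_0\Vert e\Vert_\infty,\qquad(\E X_t^2)^{1/2}\le C_0,\qquad
\text{and hence}\quad V_n^*\le C_0n .
\end{equation}
For the middle bound, replace each $|G_{tu}|$ by the supremum over its diagonal
and apply Minkowski's inequality.

The next estimate is deterministic, so it remains valid when the actions depend
on the observations.

\begin{lemma}\label{lem:residual}
Let $\Sigma'$ be regular. For any $\zeta$ and $X$, the vectors $e=G^{-1}X$ and
$e'=G'^{-1}X$ satisfy
\[
\Vert e'-e\Vert_1\le C_0^2\Vert e\Vert_\infty|\Sigma(\zeta)-\Sigma'(\zeta)|_1 .
\]
\end{lemma}
\begin{proof}
The matrix $T=G'^{-1}G$ is lower triangular with positive diagonal, and
\[
T-T^{-\top}=G'^{-1}(\Sigma-\Sigma')G^{-\top}.
\]
Below the diagonal, the left side agrees with $T-I$. On the diagonal,
$|T_{tt}-1|\le|T_{tt}-1/T_{tt}|$. Therefore
$|T-I|_1\le|T-T^{-\top}|_1\le C_0^2|\Sigma-\Sigma'|_1$. Now use $e'-e=(T-I)e$.
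\end{proof}

\begin{lemma}\label{lem:plan}
Let $\Sigma'$ be a regular, $\F_{t_0}$-measurable family that depends on
configurations only through $p_J$. Let $U_0$ be the value of \eqref{eq:dp} for
$k$ rounds, with $G'$ in place of $\hat G$. Restrict $\zeta,X,e$ to the $k$
rounds after $t_0$, and put $e'=G'(\zeta)^{-1}X$. Under any policy,
\[
\textstyle\sum_tX_t\le U_0+D+C_0\Vert e'-e\Vert_1,
\]
where $\E[D\mid\F_{t_0}]=0$ and
$\E[\exp(\lambda D)\mid\F_{t_0}]\le\exp(\lambda^2C_0^2k/2)$ for all real
$\lambda$. Under the planned policy we also have
\[
\textstyle\sum_tX_t\ge U_0+D-C_0\Vert e'-e\Vert_1 .
\]
\end{lemma}
\begin{proof}
Number the rounds $1,\dots,k$. By \eqref{eq:regular}, $U_k$ is $C_0$-Lipschitz in
each $z_u$. Expectations and maxima preserve this, so it holds for every $U_t$.
Put $\chi_t(z)=U_t(\zeta_{1:t},e'_{1:t-1},z)$. Since
$\sum_tX_t=U_k(\zeta,e')$, telescoping gives
\[
\sum_tX_t-U_0=\sum_t[\chi_t(e_t')-\chi_t(e_t)]
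+\sum_t[\chi_t(e_t)-Q_t]+\sum_t[Q_t-U_{t-1}],
\]
with $Q_t$ and $U_{t-1}$ evaluated along $(\zeta,e')$.

The first sum has absolute value at most $C_0\Vert e'-e\Vert_1$. Let $D$ be the
second sum. The function $\chi_t$ is determined before round $t$, and $Q_t$ is
its Gaussian mean. A $C_0$-Lipschitz function of a standard normal variable has
centered moment generating function at most $\exp(\lambda^2C_0^2/2)$
\cite[Thm.~5.5]{blm}. Lemma \ref{lem:innov} therefore gives the claims about $D$.
The terms of the third sum are nonpositive, since $Q_t$ depends on $\zeta_t$ only
through $p_J\zeta_t\in\D_J$. They vanish under the planned policy.
\end{proof}

\subsection{Error of the Learned Representation}

Under the hypotheses of Theorem \ref{thm:upper}, $2J+1\le\log_2n+1\le\ell$. Hence
\begin{equation}\label{eq:m}
m\le\ell^4\HH(\epsilon)/\epsilon^2 .
\end{equation}

\begin{lemma}\label{lem:est}
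If $m<n$, then with probability at least $1-\delta/4$ we have
$\env{\hat\Sigma-\Sigma}\le\Delta\triangleq C_2\ell^3\epsilon$, where $C_2$
depends only on $L,\rho$.
\end{lemma}
\begin{proof}
For a symmetric matrix $A$ and a standard normal vector $z$,
\begin{equation}\label{eq:chaos}
\mathbb P\big(|z^\top Az-\operatorname{tr}A|>
2\Vert A\Vert_F\sqrt u+2\Vert A\Vert_{\rm op}u\big)\le2\exp(-u).
\end{equation}
This is the sub-gamma tail bound \cite[Sec.~2.4]{blm}, applied after
diagonalizing $A$ and using
$\log\E\exp(\lambda(z_1^2-1))\le\lambda^2/(1-2|\lambda|)$ for $|\lambda|<1/2$.

The probing schedule is deterministic, so $X_{1:m}$ is Gaussian with covariance
at most $\Lambda I$. Each $\hat c_\tau(x,y)$ averages $q=\ell/\epsilon^2$
products from disjoint sets of rounds. It is thus a quadratic form in $X_{1:m}$
with operator norm at most $1/q$ and Frobenius norm at most $q^{-1/2}$. Its mean
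is $\Psi_\tau(x,y)$ for $\tau\ge1$, and $v(y)$ for $\tau=0$. There are at most
$n$ such averages. By \eqref{eq:chaos} with $u=2\ell$, all are within
$2\Lambda(\sqrt2\epsilon+2\epsilon^2)\le7\Lambda\epsilon$ of their means, except
with probability at most $2n\exp(-2\ell)\le2\delta^2/n\le\delta/4$.

On this event, Lemmas \ref{lem:cov} and \ref{lem:smolyak} give, for
$1\le\tau\le s$,
\[
\Vert\hat v-v\Vert_\infty\le(7\Lambda+2B)\epsilon,\qquad
\Vert\hat\Psi_\tau-\Psi_\tau\Vert_\infty
\le7\Lambda(2J+1)\epsilon+(6J+2)B\epsilon\le C\ell\epsilon .
\]
The central $2s+1\le2\ell^2$ diagonals therefore contribute at most
$C\ell^3\epsilon$. The others contribute at most
$2B\rho^{\ell^2}/(1-\rho)\le C2^{-\ell}\le C\epsilon$.
\end{proof}

\subsection{Proof for Theorem \ref{thm:upper}}

\begin{proof}
\textbf{Reduction to the reward.} The sum $\sum_t\max f_t$ is the supremum over
$\zeta\in\Y^n$ of a continuous centered Gaussian process with variance at most
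$\Lambda n$. It exceeds its mean by more than $\sqrt{2\Lambda nu}$ with
probability at most $\exp(-u)$ \cite[Thm.~5.8]{blm}. Together with ordinary
Gaussian tail bounds, this shows that with probability at least $1-\delta/2$,
\begin{equation}\label{eq:events}
\sum_{t\le n}\max f_t\le nw+C\sqrt{n\ell},\quad
\sum_{t\le n}\eta_t\le C\sqrt{n\ell},\quad
\sum_{t\le\min\{m,n\}}X_t\ge-C\sqrt{n\ell},\quad
\Vert e\Vert_\infty\le C\sqrt\ell .
\end{equation}
On this event, $R_n-R_n^*\le V_n^*-\sum_tX_t+C\sqrt{n\ell}$. Since
$\sqrt n\le n\epsilon$ and \eqref{eq:m} holds, it suffices to show
\begin{equation}\label{eq:reward}
V_n^*-\sum_{t\le n}X_t\le\frac{2m}nV_n^*+C\ell^{7/2}n\epsilon .
\end{equation}
If $m\ge n$, this follows from \eqref{eq:events}. If $\Delta>c_0$, it follows
from \eqref{eq:crude}, which bounds the left side by $Cn\sqrt\ell$. Assume
therefore that $m<n$ and $\Delta\le c_0$. Condition on $\F_m$, within the event
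of Lemma \ref{lem:est}. Then $\hat\Sigma$ is a fixed regular family.

\textbf{Separating the two phases.} Let $\hat U^{(k)}$ be the value of
\eqref{eq:dp} for $k$ rounds. Obtain $\check\Sigma$ from $\hat\Sigma$ by setting
to zero the entries that link a round $u\le m$ with a round $t>m$. Its Cholesky
factor is $\hat G(\zeta_{1:m})\oplus\hat G(\zeta_{m+1:n})$, so it is regular. The
terminal function in \eqref{eq:dp} splits into a sum over the two phases. Hence
the value of $\check\Sigma$ for $n$ rounds is $\hat U^{(m)}+\hat U^{(n-m)}$. For
every $\zeta$,
\[
|\hat\Sigma-\Sigma|_1\le n\Delta,\qquad
|\check\Sigma-\Sigma|_1\le n\Delta+2B\sum_{\tau\ge1}\tau\rho^\tau\le n\Delta+C .
\]
Put $\mathcal E=C\sqrt\ell(n\Delta+1)$ with $C$ large enough.

\textbf{Comparing optimal values.} Keep $\hat\Sigma$ fixed and consider an
independent run of the system. Apply Lemmas \ref{lem:residual} and
\ref{lem:plan} with $t_0=0$, and take expectations using
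$\E\Vert e\Vert_\infty\le C\sqrt\ell$. Using $\check\Sigma$ with an arbitrary
policy, and then $\hat\Sigma$ with its planned policy for $m$ rounds, gives
\[
V_n^*\le\hat U^{(m)}+\hat U^{(n-m)}+\mathcal E,\qquad
\hat U^{(m)}\le V_m^*+\mathcal E .
\]
Any $m$-round policy can be restarted $\lfloor n/m\rfloor$ times and followed by
a constant choice. By stationarity,
$V_n^*\ge\lfloor n/m\rfloor V_m^*\ge nV_m^*/(2m)$. Therefore
\begin{equation}\label{eq:value}
\hat U^{(n-m)}\ge(1-2m/n)V_n^*-2\mathcal E .
\end{equation}

\textbf{The actual run.} The residuals used by the algorithm are the last $n-m$
entries of $\check G^{-1}X$, where $\check G$ is the Cholesky factor of
$\check\Sigma$. Lemma \ref{lem:residual}, applied to $\check\Sigma$, bounds their
distance from $e_{m+1:n}$. Lemma \ref{lem:plan} with $t_0=m$ then gives, on the
event \eqref{eq:events},
\[
\sum_{t>m}X_t\ge\hat U^{(n-m)}+D-\mathcal E .
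\]
Moreover $D\ge-C\sqrt{n\ell}$, except with conditional probability $\delta/4$.
Combining this with \eqref{eq:events} and \eqref{eq:value} proves
\eqref{eq:reward}. The failure probabilities sum to at most $\delta$, which
proves \eqref{eq:main}.

\textbf{Choosing the accuracy.} Let $A=\ell^2\sqrt{2/\gamma}$. If
$A\epsilon_n<1$, let $\epsilon\le1$ be the power of two in
$(A\epsilon_n,2A\epsilon_n]$. By \eqref{eq:H},
$\HH(\epsilon)\le\HH(\epsilon/A)<n\epsilon^2/A^2$, so \eqref{eq:main} implies
\eqref{eq:gamma}. If $A\epsilon_n\ge1$, take $\epsilon=1$. Then \eqref{eq:gamma}
follows from the bound $R_n-R_n^*\le Cn\sqrt\ell$, which holds on the event
\eqref{eq:events} by \eqref{eq:crude}.

\textbf{Expectation.} We have $\E R_n-R_n^*=\E[V_n^*-\sum_tX_t]$. By
\eqref{eq:crude} and the Cauchy--Schwarz inequality, the failure event
contributes at most $2C_0n\sqrt\delta$. For $\delta=1/n$ this is $2C_0\sqrt n$,
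which both remainders absorb.
\end{proof}

\begin{remark}\label{rem:start}
Theorem \ref{thm:upper} also holds if $f_1$ is any continuous centered Gaussian
field with variance at most $L$, independent of the later noises. In that case
$\sum_t\E\max f_t$ replaces $nw$. Indeed, entry $(t,u)$ of the true covariance
changes by at most $C\rho^{t+u}$. Lemmas \ref{lem:innov}--\ref{lem:plan} keep
their proofs, each bound on $|\cdot|_1$ grows by $C$, and each $\hat c_\tau$
acquires a bias of at most $C/q\le C\epsilon$. Thus Lemma \ref{lem:est} still
holds relative to the stationary covariance. Apply the restart argument to the
stationary system. Its optimal value is within $2\mathcal E$ of that of the given
system, since both are within $\mathcal E$ of $\hat U^{(n)}$.
\end{remark}

\subsection{Proofs for Theorem \ref{thm:linear} and Corollary \ref{cor:cube}}

\begin{proof}[Proof of Theorem \ref{thm:linear}]
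We show that the observations can be generated from a noisy copy of the whole
objective. Let $f'$ be an independent copy of the path $f$, and put
\[
\kappa^2=\frac1{2L^2\Lambda},\qquad F=f+\kappa f' .
\]
By \eqref{eq:spectrum}, the nested family
$\sigma^2I-\kappa^2(\Sigma-\sigma^2I)$ is positive definite. Let $S(\zeta)$ be
its Cholesky factor, and let $z$ be an independent standard normal vector. Run a
given policy on the observations
\[
\tilde X_t=F_t(\zeta_t)+(S(\zeta)z)_t .
\]
This is well defined because row $t$ of $S$ depends only on $\zeta_{1:t}$.

Given $f,f'$ and the seed, the density of $\tilde X$ at $x$ is
$\varphi_{SS^\top}(x-F(\zeta))$, with $S$ and $F$ evaluated at $\zeta=\zeta(x)$.
Averaging over $f'$ at fixed $x$ gives $\varphi_{\sigma^2I}(x-f(\zeta(x)))$.
Hence $(f,\zeta)$ has the same law as in \eqref{eq:lgds}.

In this construction the actions are functions of $F$, $z$, and the seed. The
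centered Gaussian path $f-F/(1+\kappa^2)$ is independent of all three. Therefore
\[
\E f_t(\zeta_t)=\frac{\E F_t(\zeta_t)}{1+\kappa^2}
\le\frac{\E\max F_t}{1+\kappa^2}=\frac w{\sqrt{1+\kappa^2}} .
\]
So $0\le V_n^*\le nw/\sqrt{1+\kappa^2}$. The claims follow from
$R_n^*=nw-V_n^*$ and \eqref{eq:crude}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:cube}]
On the cube, $N(r)\le\lceil1/(2r)\rceil^h\le r^{-h}$ for $r\le1$. Thus
$\HH(\epsilon)\le\epsilon^{-h}$ and $\epsilon_n\le n^{-1/(h+2)}$. For
\eqref{eq:cube1}, take $\gamma=1/\ell$ in \eqref{eq:gamma} and use
$V_n^*\le CR_n^*$. For \eqref{eq:cube2}, take the power of two
$\epsilon\in[n^{-1/(h+3)},2n^{-1/(h+3)})$ in \eqref{eq:main} and use
$V_n^*\le Cn$.
\end{proof}

\subsection{Proof for Theorem \ref{thm:lower}}

Call a collection of functions \emph{disjoint} if at each point at most one of
them is nonzero.

\begin{lemma}\label{lem:hide}
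Let $(a_i)_{i\in\mathcal I}$ and $(b_k)_{k\in\mathcal K}$ be two finite
collections, each disjoint, and put $M=|\mathcal I||\mathcal K|$. Suppose that
each function attains its supremum norm at a positive value, that each $a_i$ has
a zero, and that $\Vert a_i\Vert_\infty\Vert b_k\Vert_\infty=\beta$ for all
$i,k$. Consider $2M$ systems $\theta=(i,k,\pm)$ with $\sigma=1$, with a common
variance function $v\le2$, and with
\[
\Psi_1(x,y)=\pm a_i(x)b_k(y),\qquad\Psi_\tau=0\quad(\tau\ge2).
\]
Let $n\ge2$ and $\beta\le\frac1{600}\min\{1,\sqrt{M/n}\}$. Then every one of
these systems has $V_n^*\ge n\beta/11$, and for each policy one of them has
\[
\E R_n\ge R_n^*+\tfrac12V_n^*+n\beta/44 .
\]
\end{lemma}
\begin{proof}
\textbf{Known system.} Split the rounds into pairs. In each pair, first play a
maximizer $y$ of $b_k$ and observe $X$. Then play a maximizer of $a_i$ if
$\pm X>0$, and a zero of $a_i$ otherwise. The pair has expected reward
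$\beta\E(\pm X)_+/v(y)\ge\beta/\sqrt{4\pi}$. There are at least $n/3$ pairs, so
$V_n^*\ge n\beta/11$.

\textbf{Conditional laws.} Fix a policy. Under system $\theta$, the matrix
$\Sigma$ is tridiagonal. Put $c_t=\Psi_1(\zeta_t,\zeta_{t-1})$, with $c_1=0$. By
Lemma \ref{lem:innov}, the law of $X_t$ given $\F_{t-1}$ is
$\mathcal N(\mu_t,\nu_t)$, where $\mu_1=0$, $\nu_1=v(\zeta_1)$, and
\[
\mu_t=\frac{c_t(X_{t-1}-\mu_{t-1})}{\nu_{t-1}},\qquad
\nu_t=v(\zeta_t)-\frac{c_t^2}{\nu_{t-1}} .
\]
Here $\nu_t\ge1$ because $\Sigma\succeq I$. The expected reward is
$\E_\theta Y_\theta$, where $Y_\theta=\sum_t\mu_t$. Since
$|\mu_t|\le\beta|e_{t-1}|$, we have $\E_\theta Y_\theta^2\le n^2\beta^2$.

Let $P_0$ be the law of the interaction in which $X_t$, given $\F_{t-1}$, is
$\mathcal N(0,v(\zeta_t))$. Put $Z_t=\sum_{j=1}^{t-1}2^{1-j}|X_{t-j}|$. Then
$\E_0Z_t^2\le8$. As $\beta\le1/2$, induction gives $|\mu_t|\le|c_t|Z_t$ on every
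history. Hence $\E_0Y_\theta^2\le8n^2\beta^2$.

\textbf{Information.} The divergence in one round satisfies
\[
\mathrm{KL}\big(\mathcal N(0,v(\zeta_t))\,\Vert\,\mathcal N(\mu_t,\nu_t)\big)
\le\tfrac12(\mu_t^2+v(\zeta_t)-\nu_t)\le\tfrac12c_t^2(Z_t^2+1).
\]
On any history, $c_t\ne0$ for at most one pair $(i,k)$. By the chain rule, the
average of $\mathrm{KL}(P_0\Vert P_\theta)$ over $\theta$ is at most
$9n\beta^2/(2M)$. For densities $p,q$, write
$p-q=(\sqrt p-\sqrt q)(\sqrt p+\sqrt q)$ and recall that
$\int(\sqrt p-\sqrt q)^2\le\mathrm{KL}(p\Vert q)$. The Cauchy--Schwarz inequality
gives
\[
|\E_\theta Y_\theta-\E_0Y_\theta|^2
\le2(\E_\theta Y_\theta^2+\E_0Y_\theta^2)\,\mathrm{KL}(P_0\Vert P_\theta)
\le18n^2\beta^2\,\mathrm{KL}(P_0\Vert P_\theta).
\]
So the average of $|\E_\theta Y_\theta-\E_0Y_\theta|$ is at most
$9n\beta^2\sqrt{n/M}$.

\textbf{Cancellation of signs.} For fixed $(i,k)$, the variances $\nu_t$ do not
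depend on the sign. Thus
\[
|\mu_t^++\mu_t^-|=\frac{|c_t|\,|\mu_{t-1}^+-\mu_{t-1}^-|}{\nu_{t-1}}
\le2\beta^2Z_{t-1},
\]
and the average of $\E_0Y_\theta$ is at most $3n\beta^2$. Some system therefore
has expected reward at most $n\beta^2(3+9\sqrt{n/M})\le n\beta/50$. For that
system,
\[
\E R_n-R_n^*\ge V_n^*-\frac{n\beta}{50}\ge\frac12V_n^*+\frac{n\beta}{44}.
\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}, part 1]
Let $\epsilon=\epsilon_n/2$, so that $\HH(\epsilon)\ge n\epsilon^2$, and let
$r,r'$ attain the maximum in \eqref{eq:H}. Extend a pair of points at distance
$1$ to a maximal set $\{x_i\}$ with mutual distances at least $r$. This set is an
$r$-cover, so its size is $N_1\ge\max\{2,N(r)\}$. In the same way choose
$\{y_k\}$ with mutual distances at least $r'$ and size $N_2\ge N(r')$.

Keep each $x_i$ independently with probability $1/2$. Keep $y_k$ if no kept $x_i$
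is at distance less than $r/2$ from it. For each $y_k$, at most one $x_i$ is that
close, and every other pair $(x_i,y_k)$ is kept with probability at least $1/4$.
Hence there are index sets $\mathcal I,\mathcal K$ with
$\varrho(x_i,y_k)\ge r/2$ on $\mathcal I\times\mathcal K$ and
\[
M\ge(N_1-1)N_2/4\ge\HH(\epsilon)/8\ge n\epsilon^2/8 .
\]

Put $\beta=\rho\epsilon/2000$ and $\lambda=8\beta/(rr')\le\rho$. For
$i\in\mathcal I$ and $k\in\mathcal K$, define
\[
\psi_i(x)=\big(\tfrac r2-\varrho(x,x_i)\big)_+,\qquad
a_i=\tfrac12\lambda\sqrt{r'}\,\psi_i,\qquad
b_k(y)=\frac{\big(\tfrac{r'}2-\varrho(y,y_k)\big)_+}{\sqrt{r'}} .
\]
Both collections are disjoint, $a_i(y_k)=0$, and
$\Vert a_i\Vert_\infty\Vert b_k\Vert_\infty=\lambda rr'/8=\beta$. The system
$(i,k,\pm)$ has $\sigma=1$ and
\[
\Omega g=\pm\lambda g(y_k)\psi_i,\qquad
\omega_t=\sum_{k'\in\mathcal K}z_{t,k'}b_{k'}
+z_t'\sum_{i'\in\mathcal I\setminus\{i\}}a_{i'},
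\]
with independent standard normal coefficients. We have $\Omega^2=0$,
$\Vert\Omega g\Vert_\infty\le\rho\Vert g\Vert_\infty$, and
$\Lip(\Omega g)\le\Vert g\Vert_\infty$. A disjoint sum of nonnegative functions
is their maximum, so $|W|\le\frac14+\frac1{16}$ and
$\Lip(W(\cdot,y))\le\frac12+\frac18$. Both assumptions hold with $L=1$.

The stationary state is $f_t=\omega_{t-1}\pm z_{t-2,k}a_i$. Its lagged
covariances are those of Lemma \ref{lem:hide}. Its variance function
$v=1+\sum_{k'}b_{k'}^2+\sum_{i'}a_{i'}^2\le2$ is the same for all the systems.
Finally, $\beta\le\epsilon/(600\sqrt8)$, so Lemma \ref{lem:hide} applies and
proves part 1.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}, part 2]
Let $d=\lceil n^{1/(h+2)}\rceil$ and $\beta=\rho/(600d)$. Divide the cube into
$M=d^h$ cells of side $1/d$. Then $\sqrt{M/n}\ge1/d$. In cell $i$, let $a_i$ be
the difference of two disjoint translates of
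$\beta(1-4d\Vert x\Vert_\infty)_+$, both supported in the cell. Then
$\int a_i=0$, and any sum of distinct $a_i$ is $8d\beta$-Lipschitz. Use the
single function $b\equiv1/2$.

The system $(i,\pm)$ has $\sigma=1$, integral kernel $\Omega(x,u)=\pm2a_i(x)$,
and noise
\[
\omega_t=\tfrac12z_t+z_t'\sum_{i'\ne i}a_{i'}
+\lambda\Big(\xi_t-\int\xi_t\Big).
\]
Here $z_t,z_t'$ are standard normal and $\xi_t$ is a centered Gaussian field with
covariance $\exp(-\Vert x-y\Vert_2^2)$, all independent. Choose $\lambda>0$ so
small that the last term has expected supremum norm at most $\beta$, and its
covariance is bounded by $1/4$ and is $1/4$-Lipschitz in each argument.

The operator satisfies $\Omega^2=0$ and has norm at most $2\beta\le\rho$, both in
$L^2$ and in the supremum norm. Since $8d\beta\le1/75$, both assumptions hold
with $L=1$. To see that $W$ is strictly positive definite, take a nontrivial
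linear combination of values of $\omega_t$ at distinct points. If its
coefficients have a nonzero sum, $z_t$ gives it positive variance. Otherwise
$\xi_t$ does.

Again $f_t=\omega_{t-1}\pm z_{t-2}a_i$, the function $v\le2$ is common to all the
systems, and Lemma \ref{lem:hide} applies. The constant term of $f_t$ has mean
zero, so $w\le3\beta$ and $R_n^*\le3n\beta$. For the system given by the lemma,
\[
\E R_n-R_n^*\ge\frac{n\beta}{22}+\frac{n\beta}{44}
\ge\frac{R_n^*}{66}+\frac{n\beta}{44}.
\]
Since $d\le2n^{1/(h+2)}$, this proves part 2.
\end{proof}

\subsection{Proof for Theorem \ref{thm:additive}}\label{app:additive}

\begin{proof}
The case $h=1$ is contained in Theorem \ref{thm:upper}, so let $h\ge2$. Let
$\mathbf e_i$ be the coordinate vectors. Put $x^{(i)}=x[i]\mathbf e_i$ and
$\alpha_i=1$ for $i\ge1$, and put $x^{(0)}=0$ and $\alpha_0=1-h$. A function $g$
is additive exactly when $g(x)=\sum_{i=0}^h\alpha_ig(x^{(i)})$ for all $x$.

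By \eqref{eq:series} and the hypotheses, each $\Psi_\tau$ is additive in each
argument. In particular, $v$ is a sum of functions of two coordinates. Therefore
\begin{equation}\label{eq:anchor}
\begin{aligned}
\Psi_\tau(x,y)&=\sum_{i,j=0}^h\alpha_i\alpha_j\Psi_\tau(x^{(i)},y^{(j)}),\\
v(x)&=\sum_{1\le i<j\le h}v(x^{(i)}+x^{(j)})
-(h-2)\sum_{i=1}^hv(x^{(i)})+\binom{h-1}2v(0).
\end{aligned}
\end{equation}
The second identity is checked on constants, on univariate functions vanishing at
$0$, and on bivariate functions vanishing on both axes. In each identity the
absolute values of the coefficients sum to at most $4h^2$.

Every term on the right of \eqref{eq:anchor}, for $\tau\ge1$, is a value of one
of the following functions on $[0,1]^2$:
\[
F_{\tau,ij}(a,b)=\Psi_\tau(a\mathbf e_i,b\mathbf e_j),\qquad
F_{0,ij}(a,b)=v(a\mathbf e_i+b\mathbf e_j)\quad(i<j).
\]
These satisfy the hypotheses of Lemma \ref{lem:smolyak} with $2B$ in place of
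$B$. Only \eqref{eq:mixed} for $F_{0,ij}$ needs an argument. The function
$W(x,x)$ is additive, and $\Psi_0-W$ is symmetric and additive in each argument.
So $F_{0,ij}(a,b)$ equals $2(\Psi_0-W)(a\mathbf e_i,b\mathbf e_j)$ plus a
function of $a$ and a function of $b$. Lemma \ref{lem:cov} now gives the bound.

Construct $\D_j$, $\mathcal P$, and $\mathcal S$ for the interval $[0,1]$, so
that $|\mathcal P|\le\ell/\epsilon$. For each $(a,b)\in\mathcal P$, probe the
pairs $(a\mathbf e_i,b\mathbf e_j)$ for all $i,j$, and the pairs $(y,y)$ with
$y=a\mathbf e_i+b\mathbf e_j$ for $i<j$. Probe each of them $\ell/\epsilon^2$
times. This takes $m\le2h^2\ell^4/\epsilon^3$ rounds. Estimate $F_{\tau,ij}$,
$0\le\tau\le s$, by applying $\mathcal S$ to the corresponding averages, and
insert the results in \eqref{eq:anchor}.

The proof of Lemma \ref{lem:est} gives
$\env{\hat\Sigma-\Sigma}\le Ch^2\ell^3\epsilon$ with the same probability. The
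estimates depend on a configuration only through its coordinatewise rounding to
$\D_J^h$, and we plan over this finite set. The proof of \eqref{eq:main} uses
only the deterministic schedule, this finite dependence, and the bounds on $m$
and $\Delta$. Substituting the new bounds proves the theorem.
\end{proof}

\end{document}
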